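# STABILITY AND NECESSARY CONDITIONS FOR STRONG MULTIOBJECTIVE BILEVEL PROBLEMS: A CORRECTION AND SHORT PROOFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lahlali, Saissi and Bouihat study bilevel problems with finite convex vector objectives at both levels and compact convex constraint sets. Their main result states that accumulation points of scalarized-regularized solutions are properly efficient for the bilevel problem. We show that this is false, even for linear data. A short argument gives the correct statement: such a point minimizes the scalarized upper objective over the *weakly* efficient lower level responses, and it is properly efficient for the original problem exactly when it is feasible. We then give a short proof of their necessary optimality conditions, whose published proof relies on the false statement. These conditions concern limits of interior solutions that nearly minimize every lower level objective. Under the original hypotheses, and with one misprint corrected, they hold for every positive lower level weight.

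**Keywords.** Bilevel optimization; Proper efficiency; Regularization; Scalarization.

**2020 Mathematics Subject Classification.** 90C29, 90C31, 90C46.

## 1. INTRODUCTION

Let $X\subset\mathbb R^p$ and $Y\subset\mathbb R^q$ be nonempty compact convex sets. Let $F:\mathbb R^{p+q}\to\mathbb R^k$ and $f:\mathbb R^{p+q}\to\mathbb R^m$, with $k,m\ge2$, have convex components. The subject of this note is the problem

$$(S)\qquad v-\min_{x\in X,\ y\in\mathscr M(x)}F(x,y),$$

in which $\mathscr M(x)$ consists of the properly efficient solutions, in Geoffrion's sense, of

$$\mathscr P(x)\qquad v-\min_{y\in Y}f(x,y).$$

For a vector $a$, we write $a>0$ when all its coordinates are positive. Given $\lambda>0$ in $\mathbb R^k$ and $\varepsilon>0$ in $\mathbb R^m$, Lahlali, Saissi and Bouihat [4] approximate $(S)$ by

$$(S^\lambda_\varepsilon)\qquad \min_{x\in X,\ y\in\mathscr M^\varepsilon(x)}\lambda^\top F(x,y),$$

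where $\mathscr M^\varepsilon(x)$ is the set of $\varepsilon$-properly efficient solutions of $\mathscr P(x)$. The statement they designate as their main result [4, Theorem 3.1] is the following.

> **(A)** If $\varepsilon_n\searrow0$ and $(x_n,y_n)$ solves $(S^\lambda_{\varepsilon_n})$ for each $n$, then every accumulation point of $(x_n,y_n)$ is properly efficient for $(S)$.

They use (A) to obtain necessary optimality conditions for a class of solutions of $(S)$ [4, Theorem 5.1].

*Statement (A) is false, so it cannot be proved at full strength.* We give two counterexamples, prove a corrected theorem, and characterize the lower level problems for which (A) holds for every convex $F$.

The necessary conditions do survive, once a subscript missing from their printed statement is restored (Remark 5.1). We prove them under the original hypotheses and with a stronger conclusion. The proof in [4] takes limits of weights, multipliers and several families of subgradients. Here we fix the weight, pass to the limit in a system of two convex inequalities, and only then introduce a multiplier. No strong duality theorem for the approximating problems is needed.

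The closest earlier work is as follows. The scheme of [4] extends the one developed for scalar bilevel problems by Aboussoror, Adly and Saissi [1]. For single-level problems, Shukla, Dutta, Deb and Kesarwani [8] showed that approximate Geoffrion solutions can converge to points with unbounded trade-offs, and they proposed a preset trade-off bound as a remedy. Our counterexamples are bilevel instances of this phenomenon, and Theorem 3.1(c) uses their remedy. Gutiérrez, Huerga, Novo and Sama [3] study more generally when approximate proper solutions tend to weak, efficient or proper solutions. Replacing the lower level value function by an affine minorant is also a known device. It underlies the decomposition in [4], which follows Martínez-Legaz and Volle [6], and the algorithms of Ye, Yuan, Zeng and Zhang [9]. We know of no earlier correction of (A) and no other proof of [4, Theorem 5.1]. No result of [4] is used in our proofs.

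Section 2 collects the tools. Section 3 refutes and corrects (A). Section 4 contains two observations on $(S^\lambda_\varepsilon)$, from which Section 5 derives the necessary conditions. Section 6 concludes.

## 2. PRELIMINARIES

### 2.1. Convex analysis

For a convex function $\varphi:\mathbb R^d\to\mathbb R$, we denote its subdifferential by $\partial\varphi$ and its conjugate by $\varphi^*(\xi)=\sup_z\{\langle\xi,z\rangle-\varphi(z)\}$. We use three textbook facts about finite convex functions on $\mathbb R^d$.

**(F1)** Such a function $\varphi$ is continuous. Its subdifferentials are nonempty and are uniformly bounded on compact sets. Moreover, $\xi\in\partial\varphi(z)$ if and only if $\varphi^*(\xi)+\varphi(z)=\langle\xi,z\rangle$ [7, Corollary 10.1.1 and Theorems 23.4, 23.5, 24.7].

**(F2)** The subdifferential of a finite sum is the sum of the subdifferentials [7, Theorem 23.8].

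**(F3)** If the system $\varphi_1(z)<0$, $\varphi_2(z)<0$ has no solution, then $a\varphi_1+b\varphi_2\ge0$ on $\mathbb R^d$ for some $a,b\ge0$, not both zero [7, Theorem 21.1].

### 2.2. Multiobjective optimization

Consider the minimization of $g:A\to\mathbb R^r$. Fix $\bar u\in A$ and $\varepsilon\in\mathbb R^r_+$, and put
$$d(u)=g(u)-g(\bar u)+\varepsilon .$$

**Definition 2.1** ([2, 5]). The point $\bar u$ is *$\varepsilon$-properly efficient* if there is a constant $K>0$ such that, whenever $u\in A$ and $d_i(u)<0$, some index $j$ satisfies
$$d_j(u)>0\qquad\text{and}\qquad -d_i(u)\le Kd_j(u).$$
For $\varepsilon=0$ we say *properly efficient*. The point $\bar u$ is *weakly efficient* if $\max_j\,(g_j(u)-g_j(\bar u))\ge0$ for all $u\in A$.

The usual definition also asks for $\varepsilon$-efficiency, meaning that $d(u)\le0$ forces $d(u)=0$. This already follows from the displayed condition. Properly efficient points are clearly weakly efficient.

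Part (b) of the next lemma is the easy half of the scalarization theorems of [2, 5]. For a characterization in the spirit of (a), see [8].

**Lemma 2.1.**

(a) *The point $\bar u$ is $\varepsilon$-properly efficient with constant $K$ if and only if*
$$\min_i d_i(u)+K\max_j d_j(u)\ge0\qquad\text{for all }u\in A.\tag{2.1}$$

(b) *If $\mu>0$ and $\mu^\top g(\bar u)\le\inf_A\mu^\top g+\mu^\top\varepsilon$, then $\bar u$ is $\varepsilon$-properly efficient.*

(c) *If $g$ is bounded, $\varepsilon>0$, and $\bar u$ is weakly efficient, then $\bar u$ is $\varepsilon$-properly efficient.*

*Proof.* (a) Both conditions hold at $u$ when $d(u)\ge0$. Otherwise, it suffices to test Definition 2.1 with a smallest coordinate $d_i(u)$ and a largest coordinate $d_j(u)$, and this test is (2.1).

(b) Normalize so that $\sum_j\mu_j=1$, and write $d=d(u)$. Since $\mu^\top d\ge0$, we have $\max_jd_j\ge0$. Hence $0\le\mu^\top d\le\mu_id_i+\max_jd_j$ for each $i$. This gives (2.1) with $K=1/\min_i\mu_i$.

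(c) Weak efficiency gives $\max_jd_j(u)\ge\min_j\varepsilon_j>0$. Boundedness gives $C>0$ with $\min_id_i(u)\ge-C$ for all $u$. Take $K=C/\min_j\varepsilon_j$. □

### 2.3. The lower level problem

We write $z=(x,y)$, $Z=X\times Y$, $F_\lambda=\lambda^\top F$ and $f_\mu=\mu^\top f$. Let $G$, $G_w$ and $G_\varepsilon$ be the sets of $(x,y)\in Z$ for which $y$ is, respectively, properly, weakly and $\varepsilon$-properly efficient for $\mathscr P(x)$. Thus $G$ is the feasible set of $(S)$, and $G_\varepsilon$ is that of $(S^\lambda_\varepsilon)$. Since $f$ is bounded on $Z$, Lemma 2.1(c) gives
$$G\subset G_w\subset G_\varepsilon\qquad\text{for all }\varepsilon>0.\tag{2.2}$$

For $\mu>0$, set $v_\mu(x)=\min_{y\in Y}f_\mu(x,y)$. This function is finite on $\mathbb R^p$ because $Y$ is compact, and convex because $f_\mu$ and $Y$ are convex. Its conjugate is the relative conjugate used in [4]:
$$v_\mu^*(\xi)=\sup_{(x,y)\in\mathbb R^p\times Y}\{\langle\xi,x\rangle-f_\mu(x,y)\}=:(f_\mu)^*_Y(\xi,0).\tag{2.3}$$

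## 3. THE SCALARIZED-REGULARIZED PROBLEM

By (2.2), the regularized problem admits every weakly efficient response, however small $\varepsilon$ is. This is why (A) fails.

**Example 3.1.** Take $X=[0,1]$, $Y=[0,1]^2$, and
$$f(x,y)=(y_1,y_2),\qquad F_1(x,y)=F_2(x,y)=x-y_1+y_2.$$
For every $\lambda>0$, the unique minimizer of $F_\lambda$ on $Z$ is $\bar z=(0,(1,0))$. The response $(1,0)$ minimizes $f_2$, so $\bar z\in G_w$. By (2.2), $\bar z$ is the unique solution of $(S^\lambda_\varepsilon)$ for every $\varepsilon>0$.

However, $(0,0)$ dominates every other point of $Y$, so $\mathscr M(x)=\{(0,0)\}$. The limit $\bar z$ is therefore not even feasible for $(S)$.

**Example 3.2.** Take $X=Y=[0,1]$, and
$$f(x,y)=(y^2,(1-y)^2),\qquad F_1(x,y)=F_2(x,y)=x+y.$$
Each $y\in(0,1)$ minimizes $f_\mu(x,\cdot)$ for $\mu=(1-y,y)$, so it is properly efficient. The endpoints are not: moving a distance $t$ from either one gives the trade-off $(2t-t^2)/t^2$, which is unbounded as $t\searrow0$. Hence $G=[0,1]\times(0,1)$.

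The point $(0,0)$ lies in $G_w$ and is the unique solution of every $(S^\lambda_\varepsilon)$. Yet $(S)$ has no efficient solution, because $(x,y/2)$ dominates any $(x,y)\in G$. So changing the regularization cannot produce solutions of $(S)$ under the standing assumptions alone.

The following theorem replaces (A).

**Theorem 3.1.** *Let $\lambda>0$ and $0<\varepsilon_n\to0$. Let $z_n$ solve $(S^\lambda_{\varepsilon_n})$, and let $\bar z=(\bar x,\bar y)$ be the limit of a subsequence. Then:*

(a) *$\bar z$ belongs to $G_w$ and minimizes $F_\lambda$ on $G_w$.*

(b) *$\bar z$ is properly efficient for $(S)$ if and only if $\bar y\in\mathscr M(\bar x)$.*

(c) *The condition in (b) holds if, along the subsequence, the points $y_n$ are $\varepsilon_n$-properly efficient for $\mathscr P(x_n)$ with a common constant $K$.*

*Proof.* All limits are taken along the subsequence. For $u\in Y$,
$$d^n(u):=f(x_n,u)-f(x_n,y_n)+\varepsilon_n\ \longrightarrow\ d(u):=f(\bar x,u)-f(\bar x,\bar y).$$

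(a) Inequality (2.1) forces $\max_jd^n_j(u)\ge0$. Hence $\max_jd_j(u)\ge0$, which says that $\bar z\in G_w$. For $z\in G_w$, (2.2) gives $F_\lambda(z_n)\le F_\lambda(z)$, and so $F_\lambda(\bar z)\le F_\lambda(z)$.

(b) Feasibility is necessary by definition. If $\bar z\in G$, then by (a) it minimizes $F_\lambda$ on $G\subset G_w$. Apply Lemma 2.1(b) to $F$ on $G$, with $\varepsilon=0$.

(c) With $K$ fixed, (2.1) passes from $d^n$ to $d$. □

**Corollary 3.1.** *Fix $X$, $Y$, $f$, $\lambda>0$ and $0<\varepsilon_n\searrow0$. Then (A) holds for every convex $F$ if and only if $G_w=G$.*

*Proof.* If $G_w=G$, apply Theorem 3.1(a) and (b). If $z_0\in G_w\setminus G$, take $F_i(z)=\|z-z_0\|^2$ for all $i$. By (2.2), $z_0$ solves every $(S^\lambda_{\varepsilon_n})$, but it is infeasible for $(S)$. □

**Remark 3.1.** The argument for (A) in [4] breaks in two places. In the second case of its efficiency step, an inequality available for some index is used for all indices. In its proper efficiency step, each fixed trade-off bound is shown to fail for large $n$. This is no contradiction, since the bound for $y_n$ may depend on $n$.

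## 4. OPTIMALITY CONDITIONS FOR THE SCALARIZED-REGULARIZED PROBLEM

We first write out the duality hypothesis of [4, Theorem 5.1].

**Definition 4.1.** Let $\lambda>0$, $\varepsilon>0$ and $z_0\in G_\varepsilon$. A *certificate* for $z_0$ in $(S^\lambda_\varepsilon)$ consists of $\mu>0$, $\xi\in\mathbb R^p$, $s_1,\dots,s_k\in\mathbb R^{p+q}$ and $\beta\ge0$ such that, with
$$c(z)=f_\mu(z)+v_\mu^*(\xi)-\langle\xi,x\rangle-\mu^\top\varepsilon,\qquad s=\sum_i\lambda_is_i,$$
the following hold:

- (C0) $\inf\{F_\lambda(z):z\in Z,\ c(z)\le0\}=\inf_{G_\varepsilon}F_\lambda$;
- (C1) $s_i\in\partial F_i(z_0)$ for all $i$;
- (C2) $\beta c(z_0)=0$;
- (C3) $z_0$ minimizes $\langle s,z\rangle+\beta\,(f_\mu(z)-\langle\xi,x\rangle)$ on $Z$.

In the notation of [4], (C0) reads $(\mu,\xi)\in\mathscr I^\lambda_\varepsilon$. Conditions (C1)–(C3) are conditions i)–iii) of [4, Theorem 4.3], the first rewritten by (F1). We need certificates only for the following standard sufficiency argument (compare [4, Theorem 4.5]).

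**Proposition 4.1.** *A point $z_0\in G_\varepsilon$ that has a certificate solves $(S^\lambda_\varepsilon)$.*

*Proof.* The right side of (C0) is finite. So the constraint set on the left is nonempty, and $v_\mu^*(\xi)$ is finite. For $z$ in that set, (C1), (C3) and (C2) give in turn
$$F_\lambda(z)-F_\lambda(z_0)\ge\langle s,z-z_0\rangle\ge\beta\,(c(z_0)-c(z))=-\beta c(z)\ge0.$$
Now use (C0). □

The next proposition gives a necessary condition that contains no Lagrange multiplier.

**Proposition 4.2.** *Let $z_0=(x_0,y_0)\in\operatorname{int}Z$ solve $(S^\lambda_\varepsilon)$. Let $\mu>0$ satisfy $f_\mu(z_0)\le v_\mu(x_0)+\mu^\top\varepsilon$, and let $\xi\in\partial v_\mu(x_0)$. Then no $z=(x,y)\in\mathbb R^{p+q}$ satisfies*
$$F_\lambda(z)<F_\lambda(z_0),\qquad f_\mu(z)-\langle\xi,x-x_0\rangle<f_\mu(z_0).\tag{4.1}$$

*Proof.* Suppose that $z$ satisfies (4.1). By convexity, so does $z_0+t(z-z_0)$ for $0<t\le1$. Since $z_0$ is interior, we may assume that $z\in Z$. Then
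$$f_\mu(z)-v_\mu(x)\le f_\mu(z)-v_\mu(x_0)-\langle\xi,x-x_0\rangle<f_\mu(z_0)-v_\mu(x_0)\le\mu^\top\varepsilon .$$
By Lemma 2.1(b), $z\in G_\varepsilon$. This contradicts the optimality of $z_0$. □

## 5. OPTIMALITY CONDITIONS FOR PROBLEM $(S)$

Call $(x,y)\in Z$ *$\varepsilon$-ideal* if
$$f_j(x,y)\le\min_{u\in Y}f_j(x,u)+\varepsilon_j\qquad\text{for all }j.$$
Such a point satisfies $f_\mu(x,y)\le v_\mu(x)+\mu^\top\varepsilon$ for **every** $\mu>0$. This is what allows us to fix the weight in advance. The assumptions of [4] are as follows.

$(\mathscr H_1)$ For each $\varepsilon>0$, the set $\operatorname{int}Z$ contains an $\varepsilon$-ideal point.

$(\mathscr H_2)$ Some $\hat z\in\mathbb R^{p+q}$ satisfies $F_i(\hat z)<F_i(z)$ for all $z\in Z$ and all $i$.

$(\mathscr H_3)$ Some $\hat y\in\mathbb R^q$ satisfies $f_j(x,\hat y)<f_j(x,y)$ for all $(x,y)\in Z$ and all $j$.

These assumptions do not by themselves repair (A). Example 3.1 satisfies all three, with the points $(\frac12,(t,t))$ for small $t>0$, $\hat z=(-2,(0,0))$ and $\hat y=(-1,-1)$. What matters is the further requirement in [4, Theorem 5.1] that the approximating points themselves be those of $(\mathscr H_1)$.

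**Theorem 5.1.** *Assume $(\mathscr H_2)$ and $(\mathscr H_3)$. Let $\lambda>0$ and $0<\varepsilon_n\to0$. For each $n$, let $z_n\in\operatorname{int}Z$ be an $\varepsilon_n$-ideal point that has a certificate in $(S^\lambda_{\varepsilon_n})$ or, more generally, that solves $(S^\lambda_{\varepsilon_n})$. Let $\bar z=(\bar x,\bar y)$ be an accumulation point of $(z_n)$.*

*Then $\bar z$ is properly efficient for $(S)$. Moreover, for every $\mu>0$ there are $\xi\in\mathbb R^p$, $s_1,\dots,s_k\in\mathbb R^{p+q}$ and $\beta>0$ such that*

(i) $s_i\in\partial F_i(\bar z)$ *for $i=1,\dots,k$;*

(ii) $(f_\mu)^*_Y(\xi,0)+f_\mu(\bar z)=\langle\xi,\bar x\rangle$;

(iii) $(\xi,0)-\dfrac1\beta\displaystyle\sum_{i=1}^k\lambda_is_i\in\partial f_\mu(\bar z)$.

*Proof.* By Proposition 4.1, $z_n$ solves $(S^\lambda_{\varepsilon_n})$ in either case. Fix $\mu>0$ and choose $\xi_n\in\partial v_\mu(x_n)$. By (F1), we may pass to a subsequence along which $z_n\to\bar z$ and $\xi_n\to\xi$.

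*Proper efficiency.* Since $z_n$ is $\varepsilon_n$-ideal,
$$0\le f_\mu(z_n)-v_\mu(x_n)\le\mu^\top\varepsilon_n.\tag{5.1}$$
Hence $f_\mu(\bar z)=v_\mu(\bar x)$. Lemma 2.1(b) gives $\bar y\in\mathscr M(\bar x)$, and Theorem 3.1(b) applies.

*Property (ii).* Letting $n\to\infty$ in $v_\mu(x)\ge v_\mu(x_n)+\langle\xi_n,x-x_n\rangle$ gives $\xi\in\partial v_\mu(\bar x)$. Thus $v_\mu^*(\xi)+v_\mu(\bar x)=\langle\xi,\bar x\rangle$. By (2.3) and the equality $v_\mu(\bar x)=f_\mu(\bar z)$, this is (ii).

*Properties (i) and (iii).* Consider the convex functions
$$\varphi_1(z)=F_\lambda(z)-F_\lambda(\bar z),\qquad \varphi_2(z)=f_\mu(z)-f_\mu(\bar z)-\langle\xi,x-\bar x\rangle .$$
If both were negative at some $z$, then for large $n$ this $z$ would satisfy (4.1) with $(z_n,\xi_n)$ in place of $(z_0,\xi)$. Proposition 4.2 and (5.1) exclude this. By (F3), there are $a,b\ge0$, not both zero, with
$$a\varphi_1+b\varphi_2\ge0\quad\text{on }\mathbb R^{p+q}.$$
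Assumption $(\mathscr H_2)$ gives $\varphi_1(\hat z)<0$, so $b\ne0$. Assumption $(\mathscr H_3)$ gives $\varphi_2(\bar x,\hat y)<0$, so $a\neq0$.

Put $\beta=b/a>0$. The function $\varphi_1+\beta\varphi_2$ is nonnegative and vanishes at $\bar z$. By (F2),
$$0\in\sum_{i=1}^k\lambda_i\,\partial F_i(\bar z)+\beta\big(\partial f_\mu(\bar z)-(\xi,0)\big),$$
which gives (i) and (iii). □

**Remark 5.1.** Theorem 5.1 contains [4, Theorem 5.1], which assumes certificates and asserts (i)–(iii) for some $\mu>0$. The printed statement there omits the subscript $Y$ in (ii), although the formula derived in its proof has it. The subscript is necessary. With the unrestricted conjugate, (ii) would make $\bar y$ a minimizer of $f_\mu(\bar x,\cdot)$ on all of $\mathbb R^q$, contrary to $(\mathscr H_3)$.

**Example 5.1.** The hypotheses of Theorem 5.1 can be met. Take $X=[-1,1]$, $Y=[0,1]$, $f_1=f_2=y$, $F_1=F_2=x^2-y$ and $\lambda=(\frac12,\frac12)$. Then $(\mathscr H_2)$ and $(\mathscr H_3)$ hold with $\hat z=(0,2)$ and $\hat y=-1$.

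For $\varepsilon_n=(\frac1n,\frac1n)$ with $n\ge2$, we have $G_{\varepsilon_n}=X\times[0,\frac1n]$. The point $z_n=(0,\frac1n)$ is interior and $\varepsilon_n$-ideal. It has the certificate
$$\mu=(\tfrac12,\tfrac12),\qquad \xi=0,\qquad s_1=s_2=(0,-1),\qquad \beta=1.$$
The same values satisfy (i)–(iii) at the limit $\bar z=(0,0)$.

## 6. CONCLUSION

For finite convex objectives on compact convex sets, regularization by $\varepsilon$-properly efficient responses approximates the bilevel problem with weakly efficient responses. The stability theorem of [4] is therefore false in general. It holds for all convex upper objectives precisely when weak and proper efficiency coincide at the lower level. The necessary conditions of [4], read with the relative conjugate, remain valid under their original hypotheses because they concern limits of interior $\varepsilon$-ideal solutions. For these limits, one application of a theorem of the alternative gives the conditions for any prescribed positive weight.
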